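# Dropping Normal Data and Removing Unseen Anomalies: The Limits of Contamination-Resilient Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A contamination-resilient GAN mixes labeled anomalies into its generated samples and flips some labels, so that an f-divergence is minimized at the normal-data distribution. The two sides of this game can never match, and we ask where least-squares training actually goes. With an optimal discriminator and KL-proximal generator steps, we prove convergence from every diffuse initialization, for arbitrary supports, and determine the form of the limit. Under the published generator target 1/2, the condition that makes the minimizer correct forces training to discard an explicit fraction of the normal data. This fraction exceeds 77% at one recommended setting. The Pearson version of the original LSGAN also fails. For smooth networks, we show that the correct solution is unstable. We then find the exact threshold on the target that restores global convergence. Finally, we put the instability to use. Combined with flipping, it removes anomalies of unobserved types and can recover the normal distribution exactly from biased normal labels, which minimizing the divergence cannot do.

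## 1. Introduction

Generative anomaly detectors learn the distribution of normal data and flag what the model cannot reproduce. They can therefore fail in two ways. The generator may learn anomalies hidden in the training set, or it may omit part of the normal data.

Lv et al. (2024) address the first failure with two small labeled datasets. They add normal samples to the real side of a GAN and anomalies to the generated side, and they flip a fraction of the labels. The anomalies receive more weight than the contamination they are meant to cancel, so the contamination rate need not be known. Under disjoint supports, the Pearson divergence between the two sides is then minimized at the normal distribution. If some anomaly types are unobserved, the minimizer retains them. The model is trained by alternating least-squares updates, in which the generator pushes the discriminator output toward 1/2.

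However, the extra weight means that the two sides differ even when the generator is correct. The optimal discriminator then outputs more than 1/2 on normal data. A generator aiming at 1/2 now prefers the points that it already overproduces. This raises a question that the analysis of minimizers does not answer: *what does training converge to?*

In this paper, we answer the question at the population level. We first prove that training converges to a water-filling of a subset of the data, selected by thresholding the initial density ratio (Theorem 3.1). With the published target, this subset always omits normal data. We bound its size sharply and find the smallest target that prevents the omission (Theorem 3.2). The instability also holds for gradient training of smooth networks (Theorem 3.3). Lastly, we show that flipping can protect the normal data from the instability while leaving unobserved anomalies exposed to it. Training then removes those anomalies exponentially fast (Theorem 3.4 and Corollary 3.5).

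## 2. Related Work

Several GANs use negative samples (Asokan & Seelamantula, 2020; Sinha et al., 2021; Tian et al., 2023; Lv et al., 2024). Like the Pearson interpretation of LSGAN (Mao et al., 2017), their guarantees concern the objective obtained by substituting the optimal discriminator. The minimizer of an f-divergence over one mixture component is given by the water-filling formula of Tolstikhin et al. (2017).

It is known that alternating training need not descend the substituted objective (Metz et al., 2017; Franceschi et al., 2022). The closest analysis is that of Yi et al. (2023), who show that a *monotone* generator loss yields the gradient flow of another convex f-divergence. Carrillo et al. (2024) study Fisher–Rao flows of such divergences. The midpoint loss is not monotone, although losses of this kind have been used in experiments (Jolicoeur-Martineau, 2018). The local stability theory of Nagarajan & Kolter (2017) and Mescheder et al. (2018) treats equilibria at which the two sides match. We use their linearization approach at an equilibrium where they do not.

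Our global argument is related to nonlocal models of phase separation (Ball & Şengül, 2015). For $\dot u=-f(u)+\int f(u)$ with bistable $f$, Hilhorst et al. (2016) prove convergence when the initial level sets are null. Park & Pego (2023) show that convergence can fail otherwise. We borrow from this literature the use of order preservation, invariant phases and the null-level-set condition. Our dynamics is discrete and multiplicative, and its nonlinearity varies from point to point. The descent and regret estimates we use are standard for mirror descent (see Bauschke et al., 2017).

## 3. Method

### 3.1. Problem Formulation

All distributions have densities on $\mathbb R^d$. The contaminated data follow
$$p_{\rm data}=\pi p^++(1-\pi)\big[\alpha p_c^-+(1-\alpha)p_u^-\big],\qquad \pi,\alpha\in(0,1].$$
Here $p^+$, $p_c^-$ and $p_u^-$ describe normal data, anomalies of collected types and anomalies of unseen types. They are positive on sets $X^+$, $X^c$ and $X^u$, respectively. Labeled normal samples follow a density $\tilde p$, which Lv et al. take to be $p^+$. For weights $\lambda,\beta\in[0,1)$ and flipping probability $\gamma\in[0,1)$, the two sides of their game are
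$$P=(1-\gamma)\big[(1-\lambda)p_{\rm data}+\lambda\tilde p\big]+\gamma p_c^-,\qquad Q=m\,p_g+\nu,$$
where $m=(1-\gamma)(1-\beta)$ and $\nu=(1-\gamma)\beta p_c^-+\gamma\tilde p$.

The discriminator minimizes $\mathbb E_P(D-1)^2+\mathbb E_QD^2$. With $D$ fixed, the generator minimizes $\mathbb E_{p_g}(D-c)^2$ for a target $c\in(0,1]$. The published target is $c=1/2$. We give both players unlimited capacity, solve the discriminator's problem exactly, and take a proximal step of size $\eta\in(0,1]$ on the generator's:
$$D_k=\frac{P}{P+\nu+mp_k},\qquad p_{k+1}=\arg\min_p\Big\{\mathbb E_p(D_k-c)^2+\tfrac1\eta{\rm KL}(p\|p_k)\Big\}=\frac{p_ke^{-\eta(D_k-c)^2}}{Z_k}.\tag{1}$$
Throughout, $p_0$ is positive exactly where $P$ is. On that set, define
$$u_k=\frac{mp_k}{P},\qquad \sigma=\frac{\nu}{P},\qquad \ell(s)=\Big(\frac1{1+s}-c\Big)^2,\qquad s_c=\frac1c-1 .$$
Then $(D_k-c)^2=\ell(\sigma+u_k)$. The function $\ell$ strictly decreases on $[0,s_c]$ and strictly increases on $[s_c,\infty)$.

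We call $p_0$ *diffuse* if $\{u_0=\tau(\sigma)\}$ is $P$-null for every Borel function $\tau$. When $\sigma$ takes finitely many values, this just says that the level sets of $p_0/P$ are null.

### 3.2. Finding the Limit of Training

For differentiable and strictly convex $f$, the unique minimizer of $D_f(P\|Q)$ is
$$p^\circ=\frac1m\,(s^\circ P-\nu)_+,\tag{2}$$
where $s^\circ>0$ normalizes the density (Tolstikhin et al., 2017, Theorem 1). One can picture $\sigma$ as a floor and the generator as water poured over it up to a common level. Training also produces a common level, but possibly on only part of the space.

**Theorem 3.1.** *Let the supports be arbitrary and let $p_0$ be diffuse. There are a Borel function $\tau$ and a level $s^*\ge s_c$ such that (1) converges in $L^1$ to*
$$p_\infty=\frac1m\,(s^*P-\nu)_+\,\mathbf 1_A,\qquad A=\{u_0>\tau(\sigma)\}\supseteq\{\sigma\ge s_c\}.$$

The reason is that a point which reaches the level $s_c$ never falls below it again. Below $s_c$, a point with more generated mass has a smaller loss and so increases its lead. Almost every point must therefore reach $s_c$ or lose all its mass. In particular, whenever $s^\circ<s_c$, training cannot converge to (2). The proof is in Appendix A.

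### 3.3. Quantifying the Normal Data That Are Dropped

From now on, $X^+$, $X^c$ and $X^u$ are disjoint, and $\tilde p$ vanishes outside $X^+$. Set
$$a=(1-\gamma)\big((1-\lambda)\pi+\lambda\big),\qquad s^+=\frac{m+\gamma}{a},\qquad D^+=\frac1{1+s^+},\qquad D^{\max}=\frac{a}{a+\gamma}.$$
When $\tilde p=p^+$, the discriminator outputs $D^+$ on correctly generated normal data and $D^{\max}$ on omitted normal data. The correctness condition of Lv et al., their inequality (41), is
$$a>m+\gamma,\qquad\text{equivalently}\qquad D^+>\tfrac12.\tag{C}$$

**Theorem 3.2.** *Suppose $\alpha=1$, $\tilde p=p^+$, $a\ge m+\gamma$, and $p_0$ is diffuse. On $X^+$, the limit $p_\infty$ is a multiple of $p^+\mathbf 1_S$, where $S=\{x\in X^+:p_0/p^+>t\}$ for some $t\ge0$. Moreover:*

1. *If $c\le D^+$, then $p^+(S)<1$ and $p^+(S)\le q:=m/(as_c-\gamma)$. The supremum of $p^+(S)$ over diffuse $p_0$ equals $q$.*
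2. *If $D^+<c<(D^++D^{\max})/2$, then $p^+(S)<1$ whenever $\operatorname{ess\,inf}_{X^+}p_0/p^+=0$.*
3. *If $c\ge(D^++D^{\max})/2$, then $p_\infty=p^+$.*

The proof is in Appendix B. For the published target we have $q=m/(a-\gamma)$, so **the correctness condition (C) is exactly the condition $q<1$**. Every diffuse initialization, however close to $p^+$, ends at total variation distance at least $1-q$ from $p^+$. Increasing $\beta$ to guard against more contamination makes this bound worse.

The theorem also says which data survive. If $p_0$ is constant on $X^+$, then $S$ is a sublevel set of $p^+$. The generator keeps the least typical normal data and discards the most typical.

The case $\pi=1$, $\lambda=\beta=\gamma=0$, $c=1/2$ is the Pearson configuration of the original LSGAN, up to an affine change of labels. Here $c=D^+$, so part 1 applies. Even on clean data, no diffuse initialization converges to the data distribution. The other standard target, $c=1$, falls under part 3.

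### 3.4. Considering Neural Generators and Discriminators

The instability does not depend on the update (1). For networks $G_\theta$ and $D_w$ with Euclidean parameters, let $y=D_w(G_\theta(z))$ and
$$V_D=\int(D_w-1)^2P\,dx+\int D_w^2\,\nu\,dx+m\,\mathbb E_zy^2,\qquad V_G=\mathbb E_z(y-c)^2 .$$
Alternating gradient descent is the map
$$w'=w-\eta_D\nabla_wV_D(\theta,w),\qquad \theta'=\theta-\eta_G\nabla_\theta V_G(\theta,w').\tag{3}$$
Assume that $G_\theta(z)$ is $C^2$ in $\theta$ and that $D_w(x)$ is $C^2$ in $(w,x)$. Assume also that $V_D$, $V_G$ and $\mathbb E_zy$ are $C^2$ and can be differentiated twice under the integral.

Call $(\theta,w)$ a *correct pair* if $G_\theta(z)\sim p^+$, if $D_w$ is optimal among all functions, and if $B:=\nabla_w\nabla_\theta^\top\mathbb E_zy\ne0$. The last condition says that the discriminator can detect at least one direction of change in the generator.

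**Theorem 3.3.** *Suppose $\tilde p=p^+$ and $c<D^+$. Let $\eta_D,\eta_G>0$ satisfy $\eta_D\|\nabla_w^2V_D\|<1$ and $\eta_G\|\nabla_\theta^2V_G\|<1$ everywhere. Then every correct pair is a linearly unstable fixed point of (3). The initial parameters from which (3) converges to a correct pair form a Lebesgue-null set.*

In an ordinary GAN, the mixed derivatives of the two losses have opposite signs. Here they are $2mD^+B$ and $2(D^+-c)B$, so the players reinforce each other's errors at every ratio of learning rates. The proof is in Appendix C.

### 3.5. Removing Anomalies of Unseen Types

Now suppose $\pi,\alpha<1$. Since $\nu=0<P$ on $X^u$, the minimizer (2) contains unseen anomalies for every choice of $f$, $\beta$, $\gamma$ and $\lambda<1$. By Theorem 3.1, so does the limit of training with $c=1$. Taking $\lambda=1$ discards the contaminated data altogether, which cannot recover $p^+$ when $\tilde p\neq p^+$.

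An intermediate target does better. Flipped normal samples raise the floor $\sigma$ on $X^+$, and hence cap the discriminator there. There is no such cap on $X^u$. A target above the cap therefore leaves only the unseen anomalies exposed to the instability. Define
$$p^\star=\frac1m(s^+P-\nu)\mathbf 1_{X^+}=(1-\omega)p^++\omega\tilde p,\qquad \omega=\frac{(1-\gamma)\lambda s^+-\gamma}{m}.$$

**Theorem 3.4.** *Assume (C) and $p^\star>0$ on $X^+$. Let $\sigma_0,\delta,\bar u>0$ satisfy $\sigma\ge\sigma_0$ and $p_0\ge\delta p^\star$ on $X^+$, and $u_0\le\delta\bar u$ on $X^u$. If*
$$\frac1{1+\sigma_0}\le c<\frac12\Big(D^++\frac1{1+\bar u}\Big),\tag{4}$$
*then $p_k\to p^\star$ in $L^1$, and $p_k(X^c\cup X^u)\le\delta^{-1}e^{-\kappa k}$ for some $\kappa>0$.*

Diffuseness is not required. The hypotheses can be met by initializations that contain all of the contamination.

**Corollary 3.5.** *Assume (C) and $\gamma>0$.*

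*(a) Let $\tilde p=p^+$ and $1-\beta<\gamma(1-\lambda)(\pi-\frac12)$. With $c=1-\gamma$ and $p_0=p_{\rm data}$, training converges to $p^+$.*

*(b) Let $\hat\pi\in[\pi,1]$ and $\lambda\tilde p\ge5(1-\lambda)\hat\pi p^+$. Put $\hat s=\gamma/((1-\gamma)\lambda)$ and suppose*
$$1-\beta=\hat s(1-\lambda)\hat\pi,\qquad c=\frac1{1+5\hat s/6},\qquad p_0=(1-\lambda)p_{\rm data}+\lambda\tilde p.$$
*Then training converges to $(1-\omega)p^++\omega\tilde p$ with $0\le\omega\le1-\pi/\hat\pi$. In particular, the limit is exactly $p^+$ if $\hat\pi=\pi$.*

Both statements are proved in Appendix D. Part (a) needs only a lower bound on $\pi$. It even allows $\lambda=0$, in which case the normal samples are used only with the wrong label. In part (b), any $\tilde p$ bounded below by a positive multiple of $p^+$ qualifies once $\lambda$ is close enough to 1. The labeled normal data then mark the support, while the contaminated data supply the density.

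Flipping is necessary for these conclusions. If $\gamma=0$, then $\sigma=0$ on $X^+\cup X^u$. For both initializations, $u_0$ is at least as large on $X^u$ as on $X^+$, and (1) preserves this order. Hence $p_k(X^u)\ge p_k(X^+)P(X^u)/a$ for every $k$ and every target.

## 4. Numerical Illustration

Table 1 evaluates Theorem 3.2 at $\pi=0.8$ and $\gamma=0.05$, for weights from the sensitivity study of Lv et al. They recommend weights in $[0.6,0.8]$. The entries are computed from our formulas and are not experimental measurements.

*Table 1. Coverage under the published target, and the smallest globally convergent target.*

| $\lambda=\beta$ | 0.4 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|
| $D^+$ | 0.574 | 0.670 | 0.792 | 0.865 |
| Coverage bound $q$ at $c=1/2$ | 0.725 | 0.461 | 0.220 | 0.108 |
| $(D^++D^{\max})/2$ | 0.759 | 0.808 | 0.870 | 0.907 |

## 5. Conclusion

In contamination-resilient adversarial learning, the limit of training can differ from the minimizer of the divergence in either direction. With target 1/2, training loses normal data that the minimizer keeps. With flipping and a suitable higher target, it removes anomalies that the minimizer retains.

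Our results concern population losses, and the global ones concern the idealized update (1). They do not contradict the minimizer theorems or the experiments of Lv et al., whose networks have limited capacity and are trained for a finite time. Finite-sample versions remain open.

## A. Proof of Theorem 3.1

Write $\ell_k=\ell(\sigma+u_k)\in[0,1]$, and let $dP$ denote $P(x)\,dx$. The update is
$$u_{k+1}=u_ke^{-\eta\ell_k}/Z_k,\qquad \int u_k\,dP=m,\qquad Z_k\le1 .$$
For nonnegative functions of integral $m$, define
$$H(v|u)=\int v\log\frac vu\,dP\ge0,\qquad \Phi(u)=\int\!\!\int_0^{u}\ell(\sigma+v)\,dv\,dP\in[0,m].$$

**Lemma A.1.**

*(a) For each $\sigma\ge0$, the map $v\mapsto ve^{-\eta\ell(\sigma+v)}$ is strictly increasing and $\frac32$-Lipschitz on $[0,\infty)$.*

*(b) The sequence $\Phi(u_k)$ is nonincreasing.*

*(c) If $v\ge0$ and $\int v\,dP=m$, then $\liminf_k\int(u_k-v)\ell_k\,dP\le0$.*

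*Proof.* We have $\eta v|\ell'(\sigma+v)|\le2v/(1+v)^2\le\frac12$, which gives (a).

The same bound shows that $\eta\ell(\sigma+v)-\frac12\log v$ is nonincreasing in $v$. Therefore, whichever of $u_k$ and $u_{k+1}$ is larger,
$$\int_{u_k}^{u_{k+1}}\big(\ell(\sigma+v)-\ell_k\big)\,dv\le\frac1{2\eta}\Big(u_{k+1}\log\frac{u_{k+1}}{u_k}-u_{k+1}+u_k\Big).$$
Put $\Delta_k=\int(u_k-u_{k+1})\ell_k\,dP$. The update gives $\eta\Delta_k=H(u_k|u_{k+1})+H(u_{k+1}|u_k)\ge0$. Integrating the last display yields $\Phi(u_{k+1})\le\Phi(u_k)-\Delta_k/2$. This proves (b) and shows that $\sum_k\Delta_k<\infty$.

For (c), first suppose $H(v|u_0)<\infty$. From $H(u_{k+1}|u_k)\ge0$ we get $m\log Z_k\le-\eta\int u_{k+1}\ell_k\,dP$. Hence
$$H(v|u_{k+1})-H(v|u_k)=\eta\int v\ell_k\,dP+m\log Z_k\le\eta\Delta_k-\eta\int(u_k-v)\ell_k\,dP .$$
The partial sums of $\int(u_k-v)\ell_k\,dP$ are thus bounded above, which gives (c). A general $v$ is the $L^1$ limit of the normalized functions $\min(v,ju_0)$, each of which has finite $H(\cdot|u_0)$. Since $0\le\ell_k\le1$, the conclusion passes to the limit. ∎

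Let $A_k=\{\sigma+u_k\ge s_c\}$. These sets increase with $k$. This is clear where $\sigma\ge s_c$. Elsewhere, $u_k\ge s_c-\sigma$ implies $u_{k+1}\ge(s_c-\sigma)/Z_k\ge s_c-\sigma$, by Lemma A.1(a) and $\ell(s_c)=0$. Put $A=\bigcup_kA_k$.

**Lemma A.2.** *Suppose $u_k\to0$ almost everywhere outside $A$. Then the equation $\int_A(s-\sigma)_+\,dP=m$ has a unique solution $s^*$, and $s^*\ge s_c$. Moreover, $u_k\to u^*:=(s^*-\sigma)_+\mathbf 1_A$ in $L^1(P)$, and $Z_k\to e^{-\eta\ell(s^*)}$.*

*Proof.* Outside $A$ we have $u_k\le s_c$, so the mass there tends to zero. Hence $P(A)>0$. The function $s\mapsto\int_A(s-\sigma)_+\,dP$ is continuous, unbounded, and strictly increasing where positive. At $s_c$ it is at most $m$, because $u_k\ge(s_c-\sigma)_+$ on $A_k$. This proves the claims about $s^*$.

By bounded convergence, $e_k:=\int_{A_k^c}|u_k-u^*|\,dP\to0$. Put $L=\ell(s^*)$ and
$$\psi_k=\int_{u^*}^{u_k}\big(\ell(\sigma+v)-L\big)\,dv .$$
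Since $u_k$ and $u^*$ have equal mass, $\int\psi_k\,dP=\Phi(u_k)-\Phi(u^*)$.

On $A_k$ we have $\sigma+u_k\ge s_c$ and $\sigma+u^*=\max(\sigma,s^*)$, and the latter equals $s^*$ if $u_k<u^*$. As $\ell$ increases on $[s_c,\infty)$, it follows that
$$0\le\psi_k\le(u_k-u^*)(\ell_k-L)\quad\text{on }A_k .$$
Outside $A_k$, both expressions are at most $|u_k-u^*|$ in absolute value. Thus
$$\Phi(u_k)-\Phi(u^*)\le\int(u_k-u^*)\ell_k\,dP+2e_k .$$
Lemma A.1(b) and (c) give $\lim_k\Phi(u_k)\le\Phi(u^*)$, and so $\int_{A_k}\psi_k\,dP\to0$.

Fix $\varepsilon>0$. At any point of $A_k$ with $u_k\le u^*-\varepsilon$, we have $s^*-\varepsilon\ge s_c$ and
$$\psi_k\ge\int_{s^*-\varepsilon}^{s^*}(L-\ell(s))\,ds>0 .$$
Hence $(u^*-u_k)_+\to0$ in measure. It is bounded by $s^*$, so $\|u_k-u^*\|_1=2\int(u^*-u_k)_+\,dP\to0$. The limit of $Z_k$ follows from the Lipschitz bound in Lemma A.1(a). ∎

*Proof of Theorem 3.1.* Regard the actual sequence $(Z_k)$ as fixed. For scalars $\sigma\ge0$ and $v_0>0$, consider the orbit $v_{k+1}=v_ke^{-\eta\ell(\sigma+v_k)}/Z_k$. Let $\tau(\sigma)$ be the infimum of those $v_0$ for which $\sigma+v_k\ge s_c$ at some time.

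By order preservation, every $v_0>\tau(\sigma)$ has this property. The infimum can therefore be taken over rationals, so $\tau$ is Borel. Also, $\tau(\sigma)=0$ when $\sigma\ge s_c$.

Suppose $v_0<\tau(\sigma)$, and choose $v_0'\in(v_0,\tau(\sigma))$. Then $v_k<v_k'<s_c-\sigma$ for all $k$. The ratio $R_k=v_k'/v_k$ satisfies
$$\log R_{k+1}-\log R_k=\eta\big(\ell(\sigma+v_k)-\ell(\sigma+v_k')\big)>0 .$$
Whenever $v_k\ge\varepsilon$, we have $v_k'-v_k\ge(R_0-1)\varepsilon$. The increment is then at least a positive constant, because $\ell$ is continuous and strictly decreasing on $[0,s_c]$. If this happened infinitely often, we would get $R_k\to\infty$ and $v_k\le s_c/R_k\to0$, a contradiction. Hence $v_k\to0$.

Since $p_0$ is diffuse, $A=\{u_0>\tau(\sigma)\}$ up to a null set, and $u_k\to0$ almost everywhere outside $A$. Lemma A.2 completes the proof. ∎

## B. Proof of Theorem 3.2

On $X^+$ the floor is the constant $\gamma/a$. Theorem 3.1 therefore gives the stated form of the limit, with $S=A\cap X^+$. If $P(X^c)>0$, the floor on $X^c$ is $(1-m-\gamma)/(1-a)\ge1\ge s^+$. Consequently,
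$$\int_A(s^+-\sigma)_+\,dP=m\,p^+(S).$$
So either $p^+(S)=1$, $s^*=s^+$ and $p_\infty=p^+$, or else $p^+(S)<1$ and $s^*>s^+$.

On $X^+$, put $r_k=p_k/p^+$. Then $r_{k+1}=r_ke^{-\eta g(r_k)}/Z_k$, where
$$g(r)=(d(r)-c)^2,\qquad d(r)=\frac a{a+\gamma+mr}.$$
This update is continuous and strictly increasing, so $\underline r_k=\operatorname{ess\,inf}r_k$ obeys the same recursion. Note that $g(0)\le g(1)$ if and only if $c\ge(D^++D^{\max})/2$. We will use the following observation.

(∗) *If $p_\infty=p^+$, and $\rho\in(0,1)$ satisfies $g(\rho)>g(1)$, then $\underline r_k\ge\rho$ for all large $k$.*

Indeed, $Z_k\to e^{-\eta g(1)}$. So for large $k$, the inequality $r_k\le\rho$ implies $r_{k+1}\le\rho$. A set of positive measure on which $r_k\le\rho$ would then prevent convergence to $p^+$.

**Part 3.** Suppose $p^+(S)<1$. Then $s^*>s^+>s_c$, so $\ell(s^*)>g(1)\ge g(0)$. Almost everywhere on $X^+\setminus S$ we have $r_k\to0$. But there $r_{k+1}/r_k\to e^{\eta(\ell(s^*)-g(0))}>1$, which is impossible.

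**Part 2.** Here $\underline r_k=0$ for all $k$, and $g(\rho)>g(1)$ for small $\rho$. By (∗), $p_\infty\ne p^+$.

**Part 1.** On $S$ we have $p_\infty=(as^*-\gamma)p^+/m\ge p^+/q$, so $p^+(S)\le q$. For sharpness, take any $S_0\subset X^+$ with $p^+(S_0)<q$, and a diffuse $p_0$ with $p_0\ge p^+/q$ on $S_0$. Then $S_0\subset A_0$, and so $S_0\subset S$.

If $c<D^+$, then $q<1$ and the proof is complete. It remains to treat $c=D^+$. Suppose that $p^+(S)=1$. Now $g(1)=0$, so (∗) gives $\underline r_k\to1$. Since $\{r_k\ge1\}=A_k\cap X^+$, we also have $\varepsilon_k:=p^+(r_k<1)\to0$.

Let $\mu_0$ be a median of $r_0$ under $p^+$, and let $\mu_k$ be its orbit, which is a median of $r_k$. Diffuseness gives $\underline r_k<\mu_k$. Once $\varepsilon_k<1/2$, we have $\mu_k\ge1$. Because $\mathbb E_{p^+}r_k\le1$,
$$\tfrac12(\mu_k-1)\le\mathbb E_{p^+}(r_k-1)_+\le\mathbb E_{p^+}(1-r_k)_+\le\varepsilon_k(1-\underline r_k).$$
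Thus $0\le\mu_k-1\le1-\underline r_k$, and in particular $\mu_k\to1$. The function $d$ is convex and decreasing with $d(1)=c$, so
$$d(\underline r_k)-c\ \ge\ |d'(1)|(1-\underline r_k)\ \ge\ |d'(1)|(\mu_k-1)\ \ge\ c-d(\mu_k)\ \ge\ 0 .$$
Hence $g(\underline r_k)\ge g(\mu_k)$. The ratio $\underline r_k/\mu_k$ is therefore below 1 and eventually nonincreasing. This contradicts $\underline r_k,\mu_k\to1$. ∎

## C. Proof of Theorem 3.3

At a correct pair, $D_w=D^+$ almost everywhere on $X^+$. The gradient of a $C^1$ function vanishes almost everywhere on each of its level sets. Applying this to $D_w$, and then to its partial derivatives, gives $\nabla_xD_w=0$ and $\nabla_x^2D_w=0$ almost everywhere on $X^+$.

Since $G_\theta(z)$ has density $p^+$, almost surely $y=D^+$, $\nabla_\theta y=0$ and $\nabla_\theta^2y=0$. Hence
$$\nabla_\theta V_G=0,\qquad\nabla_\theta^2V_G=0,\qquad\nabla_w\nabla_\theta^\top V_G=2(D^+-c)B,\qquad\nabla_w\nabla_\theta^\top V_D=2mD^+B .$$
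Optimality of $D_w$ gives $\nabla_wV_D=0$ and $C:=\eta_D\nabla_w^2V_D\succeq0$. So the pair is a fixed point. With $b_1=2\eta_DmD^+>0$ and $b_2=2\eta_G(D^+-c)>0$, the linearization of (3) is
$$\delta w'=(I-C)\,\delta w-b_1B\,\delta\theta,\qquad\delta\theta'=\delta\theta-b_2B^\top\delta w' .$$

For $t>0$, let $\Lambda(t)$ be the largest eigenvalue of the symmetric matrix
$$M(t)=(1+t)\,b_1b_2\,B^\top(tI+C)^{-1}B .$$
The function $\Lambda$ is continuous and satisfies
$$\frac{b_1b_2\|B\|^2}{t+\|C\|}\le\Lambda(t)\le\Big(1+\frac1t\Big)b_1b_2\|B\|^2 .$$
Since $B\ne0$, some $t>0$ has $\Lambda(t)=t$. Take a corresponding eigenvector $\delta\theta$ of $M(t)$, and set $\delta w=-b_1(tI+C)^{-1}B\,\delta\theta$. Substitution shows that $(\delta\theta,\delta w)$ is an eigenvector of the linearization with eigenvalue $1+t>1$.

Finally, we use Theorem 2 of Lee et al. (2019). It states that, for a $C^1$ map with everywhere invertible Jacobian, the initial points converging to a fixed point whose Jacobian has spectral radius above 1 form a null set. The map (3) is a composition of two $C^1$ maps with Jacobian determinants $\det(I-\eta_D\nabla_w^2V_D)$ and $\det(I-\eta_G\nabla_\theta^2V_G)$. Both are nonzero by assumption. ∎

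## D. Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* On $X^+$ we have $s_c\le\sigma_0\le\sigma<s^+$. On $X^c$, condition (C) gives $\sigma\ge(1-m-\gamma)/(1-a)>1>s^+$. On $X^u$ we have $\sigma=0$.

Put $L=\ell(s^+)$. By (4), $\frac1{1+\bar u}-c>c-D^+>0$. Thus $\bar u<s_c$, and $\ell(v)\ge\ell(\bar u)>L$ for $0\le v\le\bar u$. Define
$$\kappa=\eta\big(\min\{\ell(\bar u),\ell(1)\}-L\big)>0,\qquad Y_k=\prod_{j<k}\frac{e^{-\eta L}}{Z_j}.$$

We first claim that $p_k\ge\delta Y_kp^\star$ on $X^+$. This holds at $k=0$. If it holds at $k$, integration gives $\delta Y_k\le1$. The value $v=\delta Y_k(s^+-\sigma)\le u_k$ then satisfies $s_c\le\sigma+v\le s^+$, and so $\ell(\sigma+v)\le L$. Lemma A.1(a) gives $u_{k+1}\ge ve^{-\eta L}/Z_k$, which is the claim at $k+1$. In particular, $Y_k\le1/\delta$ for all $k$.

Next we claim that $p_k\le Y_ke^{-\kappa k}p_0$ on $X^c\cup X^u$. This also holds at $k=0$. If it holds at $k$, then $u_k\le Y_k\delta\bar u\le\bar u$ on $X^u$. Hence $\eta\ell_k\ge\eta L+\kappa$ on both sets, and the claim follows at $k+1$. This proves the exponential bound.

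It also shows that $A=X^+\cup X^c$ and that $u_k\to0$ outside $A$. Since $\int_A(s^+-\sigma)_+\,dP=m$, Lemma A.2 gives $s^*=s^+$ and $p_k\to p^\star$. ∎

*Proof of Corollary 3.5(a).* Here $p^\star=p^+$. Put $\varepsilon=(1-\beta)/(1-\lambda)$, which is the value of $u_0$ on $X^u$. Take $\sigma_0=\gamma/a$, $\delta=\pi$ and $\bar u=\varepsilon/\pi$.

Since $a\le1-\gamma$, we have $1/(1+\sigma_0)\le1-\gamma=c$. Since $a+\gamma\ge\pi$ and $m\le\varepsilon$,
$$(1-D^+)+\frac{\bar u}{1+\bar u}\le\frac{\gamma+2\varepsilon}{\pi}<2\gamma .$$
This is the second inequality in (4), so Theorem 3.4 applies. ∎

*Proof of Corollary 3.5(b).* Write $b=(1-\gamma)\lambda$ and $h=(1-\gamma)(1-\lambda)$. Then $a=h\pi+b$, $\gamma=\hat sb$ and $m=\hat sh\hat\pi$. The hypothesis reads $b\tilde p\ge5h\hat\pi p^+$, and integrating it gives $b\ge5h\hat\pi$. Therefore
$$s^+=\hat s\,\frac{h\hat\pi+b}{h\pi+b}\le\frac65\hat s,\qquad\omega=\frac ba\Big(1-\frac\pi{\hat\pi}\Big)\in\Big[0,\,1-\frac\pi{\hat\pi}\Big].$$
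In particular, $p^\star>0$ on $X^+$. On that set we also have
$$\sigma=\hat s\,\frac{b\tilde p}{h\pi p^++b\tilde p}\ge\frac56\hat s=:\sigma_0 .$$

On $X^+\cup X^u$ we have $u_0=1-\beta$. Take $\bar u=s^+-\sigma_0>0$ and $\delta=(1-\beta)/\bar u$. Then $u_0=\delta\bar u$ on $X^u$. On $X^+$ we have $u_0\ge\delta(s^+-\sigma)$, which is the condition $p_0\ge\delta p^\star$.

Finally, $s^+\le\frac32\sigma_0$ gives $(s^++\bar u)/2\le\sigma_0$. Since $s\mapsto1/(1+s)$ is decreasing and strictly convex,
$$c=\frac1{1+\sigma_0}<\frac12\Big(\frac1{1+s^+}+\frac1{1+\bar u}\Big).$$
So (4) holds, and Theorem 3.4 applies. ∎
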